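\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\LL}{\mathcal{L}_\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Ergodic verification by a change of running cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of A\"id, Bonesini, Callegaro and Campi for ergodic control with a deterministic, time-dependent volatility. The theorem concerns $C^2$ solutions of the limiting HJB equation with bounded Hessian. The distance from the noise covariance to its limit must vanish on average, and the state must have second moment $o(T)$. One change of running cost yields both the lower bound and the optimality of any admissible minimising feedback. When finite-horizon costs are integrable, the proof needs no a priori estimate on the state. That integrability can be replaced by locally bounded second moments, which covers the original setting. We also correct the order of a matrix product in the original hypothesis. The order is immaterial for symmetric or convergent volatilities, but the statement fails for general matrices without the correction.
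\end{abstract}

\section{Introduction}

An agent who steers a system through noisy measurements acts on an estimate of its state. Even when the system has constant coefficients, this estimate has a time-dependent volatility, because the filter takes time to settle. If the agent cares only about his long-run average cost, one expects that he may ignore the transient and solve the problem in which the volatility has reached its limit.

\citet{ABCC} meet this question in their model of continuous-time persuasion, where a Sender designs the measuring device and a Receiver controls the state. They answer it with a verification theorem for nonlinear drifts and general costs (Theorem~3.7 in the arXiv version, whose numbering we use). Their proof invokes a priori bounds on the moments of the running supremum of the state. It derives a lower bound through a chain of inequalities involving two generators, and then runs the argument a second time for the candidate control.

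\medskip

In this paper we prove the theorem from a single identity: adding the limiting generator of $V$ to the running cost does not change the cost of any admissible control. Here $V$ is of class $C^2$ with bounded Hessian, and the noise covariance converges in the averaged sense of~\eqref{eq:limit}. This simplifies the argument in two ways.

First, there is only one pass. The Hamilton--Jacobi--Bellman (HJB) equation says that the new running cost has the constant minimum $\zeta$ over actions. The lower bound and its attainment are therefore read off the same formula.

Second, the a priori estimates can be dropped. A long-run average ignores any integrable cost paid on an initial interval, so the computation may start late. At late times, the admissibility condition already supplies the second moments that It\^o calculus needs. We thus require only integrable finite-horizon costs or, alternatively, locally bounded second moments. The second alternative holds whenever the a priori estimates do.

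The original proof is not long, and we do not claim a new mechanism. Both proofs rest on It\^o's formula, and our bounds on the terminal term and on the volatility error are theirs. We also have to change the statement at one point: its hypothesis is printed with $\sigma^\top\sigma$ where the covariance $\sigma\sigma^\top$ is needed. Section~\ref{ssec:compare} compares the two statements in detail.

\paragraph{Literature review.}
Our argument draws on two lines of work: changes of the running cost, and long-run control with time-dependent coefficients.

The idea of adding a total derivative to the integrand, so that the minimisation becomes pointwise, is the method of equivalent problems of \citet{Car}; see \citet{Pesch} for its history. It is known as cost rotation in model predictive control \citep{DAR}. Its stochastic form writes the cost as a value plus an integrated Hamiltonian gap; see \citet{GR} for a finite horizon. For time-homogeneous diffusions, the vanishing of the averaged generator is basic to the theory of ergodic occupation measures \citep{ABG}.

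Average-cost problems with time-dependent coefficients are treated in the linear-quadratic case by \citet{DPI}, \citet{BP} and \citet{AE}. \citet{LT} allow random coefficients in that case, and their verification argument also uses the averaged Hamiltonian gap. Beyond the linear-quadratic case, \citet{MZ} consider periodic coefficients, and \citet{LLT} consider path-dependent problems with bounded costs and compact action sets. These results have different hypotheses. For the theorem studied here, the only earlier proof we know is that of \citet{ABCC}.

\paragraph{Paper's roadmap.}
Section~\ref{sec:app} recalls the problem that motivates the theorem. Section~\ref{sec:theory} contains the theorem and its proof, and can be read on its own. Section~\ref{sec:results} returns to the application, and Section~\ref{sec:conclusion} concludes. The Appendix gives two examples concerning the original assumptions.

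\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the identity matrix, and $\|A\|:=\sum_{i,j}|A_{ij}|$. Thus $|\Tr(AB)|\le\|A\|\,\|B\|$. A square matrix is \emph{stable} if its spectrum lies in the open left half-plane. A pair $(A,B)$ is \emph{stabilisable} if $A+BK$ is stable for some $K$. The space $\mathcal H^2_d$ consists of the progressively measurable $\RR^d$-valued processes $\nu$ with $\EE\int_0^T|\nu_t|^2\D t<\infty$ for every $T$.

\section{Application}\label{sec:app}

In the persuasion game of \citet{ABCC}, the Sender fixes a matrix $b$. The Receiver then controls a hidden state $X$ while observing a message $M$, where
\[
\D X_t=(A_{\rm x}X_t+B_{\rm x}v_t+c_{\rm x})\D t+\D W_t,\qquad \D M_t=bX_t\,\D t+\D B_t .
\]
Here $W$ and $B$ are independent Brownian motions and $X_0=x_0$ is known. He minimises the expected long-run average of
\begin{equation}\label{eq:f}
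f(x,v)=x^\top F_2x+F_1^\top x+F_0+v^\top C_2v+C_1^\top v ,
\end{equation}
with $F_2$ and $C_2$ symmetric. Kalman--Bucy filtering \citep[Section~5.3]{Davis} leads to the \emph{separated problem}. It has the same running cost, and its state is the conditional mean $\widehat X$ of $X$:
\begin{equation}\label{eq:filter}
\D\widehat X_t=(A_{\rm x}\widehat X_t+B_{\rm x}v_t+c_{\rm x})\D t+P_b(t)b^\top\D I_t,\qquad \widehat X_0=x_0 .
\end{equation}
The innovation $I$ is a Brownian motion, and the error covariance $P_b$ solves
\begin{equation}\label{eq:riccati}
P_b'=A_{\rm x}P_b+P_bA_{\rm x}^\top-P_bb^\top bP_b+\mathbf 1,\qquad P_b(0)=0 .
\end{equation}
So the volatility in \eqref{eq:filter} is deterministic but varies with time. We solve the separated problem in Section~\ref{sec:results}.

\section{Ergodic control with a time-dependent volatility}\label{sec:theory}

Let $W$ be an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The state equation and the criterion are
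\begin{equation}\label{eq:state}
\begin{gathered}
\D Y_t=\mu(Y_t,\nu_t)\D t+\sigma(t)\D W_t,\qquad Y_0=y_0\in\RR^n,\\
J(\nu):=\limsup_{T\to\infty}\frac1T\,\EE\int_0^Tf(Y_t,\nu_t)\D t .
\end{gathered}
\end{equation}
The functions $\mu:\RR^n\times\RR^d\to\RR^n$ and $f:\RR^n\times\RR^d\to\RR$ are Borel. The volatility $\sigma:[0,\infty)\to\RR^{n\times m}$ is deterministic and locally square-integrable. We take $\mu$ Lipschitz in $y$, uniformly in the action. This serves only to make $Y$ unique for a given control.

\begin{definition}\label{def:adm}
The set $\mathcal U$ of \emph{admissible} controls consists of those $\nu\in\mathcal H^2_d$ for which the state equation has a solution $Y$ satisfying
\begin{equation}\label{eq:adm}
\EE|Y_T|^2=o(T),\qquad T\to\infty .
\end{equation}
\end{definition}

Condition \eqref{eq:adm} says nothing about bounded time intervals. There we ask for the following.

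\begin{assumption}\label{ass:finite}
Each $\nu\in\mathcal U$ has at least one of these two properties:
\begin{itemize}
\item[(i)] the random variable $\int_0^Tf(Y_t,\nu_t)\D t$ is integrable for every $T$;
\item[(ii)] the function $t\mapsto\EE|Y_t|^2$ is locally bounded on $[0,\infty)$.
\end{itemize}
\end{assumption}

\subsection{The verification theorem}

Given $\sigma_\infty\in\RR^{n\times m}$, set $a(t):=\sigma(t)\sigma(t)^\top$, $a_\infty:=\sigma_\infty\sigma_\infty^\top$ and
\[
\LL^u\varphi(y):=\mu(y,u)^\top\nabla\varphi(y)+\tfrac12\Tr\big(a_\infty D^2\varphi(y)\big).
\]

\begin{theorem}[Verification theorem]\label{thm:main}
Let Assumption~\ref{ass:finite} hold, and suppose that
\begin{equation}\label{eq:limit}
\int_0^T\|a(t)-a_\infty\|\,\D t=o(T),\qquad T\to\infty .
\end{equation}
Let $V\in C^2(\RR^n)$ have a bounded Hessian, and let $\zeta\in\RR$ satisfy
\begin{equation}\label{eq:HJB}
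\inf_{u\in\RR^d}\big(f(y,u)+\LL^uV(y)\big)=\zeta,\qquad y\in\RR^n .
\end{equation}
Then $J(\nu)\ge\zeta$ for every $\nu\in\mathcal U$. If a Borel function $u^*$ attains the infimum in \eqref{eq:HJB} and the feedback control $\nu^*_t=u^*(Y_t)$ belongs to $\mathcal U$, then $J(\nu^*)=\zeta$, so $\nu^*$ is optimal.
\end{theorem}

\begin{proof}
Fix $\nu\in\mathcal U$. Choose a deterministic time $S$ such that the cost paid on $[0,S]$ is integrable and $\EE|Y_t|^2$ is locally bounded on $[S,\infty)$. Under (i) any large $S$ will do, by \eqref{eq:adm}; under (ii) take $S=0$. For $T>S$, It\^o's formula reads
\begin{equation}\label{eq:ito}
\begin{split}
\int_S^T\LL^{\nu_t}V(Y_t)\D t={}&\big[V(Y_T)-V(Y_S)\big]-\int_S^T\nabla V(Y_t)^\top\sigma(t)\D W_t\\
&+\frac12\int_S^T\Tr\big((a_\infty-a(t))D^2V(Y_t)\big)\D t .
\end{split}
\end{equation}
Since $D^2V$ is bounded, $|V(y)|+|\nabla V(y)|^2\le C(1+|y|^2)$. Hence the first term on the right has mean $o(T)$, by \eqref{eq:adm}. The second has mean zero, because its integrand is in $L^2(\Omega\times[S,T])$ by the choice of $S$. The third is bounded by a deterministic $o(T)$, by \eqref{eq:limit}. So we may drop the cost paid on $[0,S]$ and add the left side of \eqref{eq:ito} without changing the criterion:
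\begin{equation}\label{eq:identity}
J(\nu)=\limsup_{T\to\infty}\frac1T\,\EE\int_S^T\big(f(Y_t,\nu_t)+\LL^{\nu_t}V(Y_t)\big)\D t .
\end{equation}
By \eqref{eq:HJB}, this integrand is at least $\zeta$, and it equals $\zeta$ when $\nu=\nu^*$.
\end{proof}

\begin{remark}
No difference of infinite expectations occurs. The integral in \eqref{eq:identity} is bounded below, and it differs from $\int_0^Tf(Y_t,\nu_t)\D t$ by an integrable random variable. Both therefore have an expectation in $(-\infty,+\infty]$.
\end{remark}

\begin{remark}\label{rem:null}
The estimate of \eqref{eq:ito} does not use the HJB equation. Under \eqref{eq:limit}, it shows that
\begin{equation}\label{eq:null}
\lim_{T\to\infty}\frac1T\,\EE\int_0^T\LL^{\nu_t}\varphi(Y_t)\D t=0
\end{equation}
for every $\nu\in\mathcal U$ with property (ii) and every $\varphi\in C^2(\RR^n)$ with bounded Hessian.

Conversely, suppose that all admissible controls have property (ii). For the costs $f=\mp\LL^u\varphi$, the pairs $(V,\zeta)=(\pm\varphi,0)$ solve \eqref{eq:HJB}, and every action is a minimiser. The theorem then gives \eqref{eq:null} for every admissible feedback $\nu_t=u(Y_t)$. For such controls, the one estimate in the proof is thus itself a special case of the theorem.
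\end{remark}

\subsection{Comparison with the original statement}\label{ssec:compare}

Theorem~\ref{thm:main} has the same conclusion as \citet[Theorem~3.7]{ABCC}. The generator is also the same, since $\Tr(\sigma_\infty^\top H\sigma_\infty)=\Tr(a_\infty H)$. The hypotheses differ in three places.

\paragraph{Growth of $V$.}
The original statement also asks for at most quadratic growth. This follows from the bound on the Hessian by Taylor's formula.

\paragraph{Moments of the state.}
The original setting includes the bounds $\EE\sup_{t\le T}|Y_t|^q\le C_{T,q}(1+|y_0|^q)$ for all $q\ge1$ and $T>0$. The case $q=2$ gives property (ii), so Assumption~\ref{ass:finite} adds no restriction. These bounds do not follow from the other conditions; see Appendix~\ref{app:moments}.

\paragraph{Convergence of the volatility.}
In place of \eqref{eq:limit}, the original statement has
\begin{equation}\label{eq:printed}
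\int_0^T\|\sigma(t)^\top\sigma(t)-\sigma_\infty^\top\sigma_\infty\|\,\D t=o(T).
\end{equation}
The text preceding it describes $\sigma(t)$ as positive semi-definite and as having a limit. Condition \eqref{eq:limit} is available in each of the following cases.
\begin{itemize}
\item If $\sigma(t)$ and $\sigma_\infty$ are symmetric, then \eqref{eq:limit} and \eqref{eq:printed} are the same condition.
\item If $\sigma(t)\to\sigma_\infty$, as in the persuasion game, then both conditions hold.
\item If $n=1$, then \eqref{eq:printed} implies \eqref{eq:limit} by taking traces.
\end{itemize}
For arbitrary matrices, the theorem with \eqref{eq:printed} is false; see Appendix~\ref{app:transpose}. We therefore regard \eqref{eq:printed} as a misprint for \eqref{eq:limit}, which is also what the trace bound in the original proof requires.

\section{Application results}\label{sec:results}

\subsection{The Receiver's separated problem}

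We use one classical fact about filtering. If $(A_{\rm x}^\top,b^\top)$ is stabilisable, the solution of \eqref{eq:riccati} exists on $[0,\infty)$ and converges to a positive definite matrix $P$ at which the right side of \eqref{eq:riccati} vanishes \citep[Theorem~2.1]{Wonham}. The feedback below is the one found by \citet{ABCC}. We check its admissibility directly, without the joint stationary law of $(X,\widehat X)$ used there.

\begin{corollary}\label{cor:receiver}
Let $(A_{\rm x}^\top,b^\top)$ be stabilisable and $C_2$ positive definite, and set $R:=B_{\rm x}C_2^{-1}B_{\rm x}^\top$. Suppose that a symmetric matrix $G_2$ solves
\[
A_{\rm x}^\top G_2+G_2A_{\rm x}-G_2RG_2+F_2=0
\]
and that $\Theta_1:=A_{\rm x}-RG_2$ is stable. Define $G_1$, $k$ and $v^*$ by
\begin{gather*}
\Theta_1^\top G_1=G_2B_{\rm x}C_2^{-1}C_1-2G_2c_{\rm x}-F_1,\qquad k:=B_{\rm x}^\top G_1+C_1,\\
v^*(x):=-C_2^{-1}\big(B_{\rm x}^\top G_2x+\tfrac12k\big).
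\end{gather*}
Then the feedback $v^*(\widehat X_t)$ is admissible in the sense of Definition~\ref{def:adm} and optimal for the separated problem \eqref{eq:f}--\eqref{eq:filter}. Its cost is
\[
\zeta=F_0+c_{\rm x}^\top G_1-\tfrac14k^\top C_2^{-1}k+\Tr(bPG_2Pb^\top).
\]
\end{corollary}

\begin{proof}
The volatility $\sigma(t)=P_b(t)b^\top$ is bounded and tends to $\sigma_\infty=Pb^\top$, so \eqref{eq:limit} holds. Take $V(x)=x^\top G_2x+G_1^\top x$. Completing the square in $v$ gives
\[
f(x,v)+\LL^vV(x)=\zeta+(v-v^*(x))^\top C_2(v-v^*(x)),
\]
because the equations for $G_2$ and $G_1$ cancel the remaining quadratic and linear terms in $x$. This is \eqref{eq:HJB}, with minimiser $v^*$.

For any locally square-integrable control,
\[
\widehat X_t=e^{tA_{\rm x}}x_0+\int_0^te^{(t-s)A_{\rm x}}(B_{\rm x}v_s+c_{\rm x})\D s+\int_0^te^{(t-s)A_{\rm x}}\sigma(s)\D I_s .
\]
The Cauchy--Schwarz inequality and the It\^o isometry then give property (ii) for admissible controls. Under $v^*$ the drift is $\Theta_1x+\theta$, where $\theta:=c_{\rm x}-\frac12B_{\rm x}C_2^{-1}k$. The same formula holds with $\Theta_1$ in place of $A_{\rm x}$ and $\theta$ in place of $B_{\rm x}v_s+c_{\rm x}$. Since $e^{t\Theta_1}$ decays exponentially, $\sup_t\EE|\widehat X_t|^2<\infty$. Hence the feedback is admissible, and Theorem~\ref{thm:main} applies.
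\end{proof}

\subsection{Smart meters and carbon footprints}

Both economic examples in \citet{ABCC} are scalar, with $A_{\rm x}=-\kappa<0$, $B_{\rm x}=1$, $C_2=1/(2\gamma)>0$ and $F_2\ge0$. Let $b>0$ and $\beta:=\sqrt{\kappa^2+2\gamma F_2}$. Corollary~\ref{cor:receiver} applies with $G_2=(\beta-\kappa)/(2\gamma)$ and $\Theta_1=-\beta$. The optimally controlled estimate $\widehat X^*$ has drift $-\beta(x-m_\infty)$, where $m_\infty:=\theta/\beta$.

The Sender cares about the long-run dispersion of the state $X^*$, which \eqref{eq:null} gives directly. For $\varphi(x)=(x-m_\infty)^2$ we have
\[
\LL^{v^*(x)}\varphi(x)=-2\beta\varphi(x)+b^2P^2 ,
\]
so the time average of $\EE\varphi(\widehat X^*_t)$ tends to $b^2P^2/(2\beta)$. Since $\widehat X^*_t$ is the conditional mean of $X^*_t$, we also have $\EE\varphi(X_t^*)=\EE\varphi(\widehat X_t^*)+P_b(t)$. Using $b^2P^2+2\kappa P=1$, we obtain
\[
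\lim_{T\to\infty}\frac1T\int_0^T\EE(X^*_t-m_\infty)^2\D t=P+\frac{b^2P^2}{2\beta}
=\frac1{2\kappa}\bigg[1-\frac{\beta-\kappa}{\beta}\Big(\sqrt{1+\frac{\kappa^2}{b^2}}-\frac\kappa b\Big)^2\bigg].
\]
This agrees with the stationary variance that \citet{ABCC} derive from three coupled moment equations.

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of Theorem~\ref{thm:main}, the running costs $f$ and $f+\LL^uV$ define the same ergodic problem, and the second is minimised pointwise. The admissibility condition removes the terminal term. From some time on, it also makes the stochastic integral a martingale, so a priori estimates are unnecessary once finite-horizon costs are integrable. As in the original theorem, a solution of the HJB equation and an admissible minimising feedback must be supplied in each application.

\appendix

\section{Two examples on the original assumptions}

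\subsection{The order of the matrix product}\label{app:transpose}

Take $n=m=2$ and $d=1$, and let $e_1,e_2$ be the standard basis of $\RR^2$. Set
\[
\sigma(t)=e_1e_1^\top,\qquad\sigma_\infty=e_2e_1^\top,\qquad\mu(y,u)=-y,\qquad f(y,u)=2y_1^2+u^2 .
\]
Then $\sigma(t)^\top\sigma(t)=\sigma_\infty^\top\sigma_\infty=e_1e_1^\top$, so \eqref{eq:printed} holds. However, $a_\infty=e_2e_2^\top$. For $V(y)=y_1^2$ we get $f+\LL^uV=u^2$, so \eqref{eq:HJB} holds with $\zeta=0$ and $u^*=0$.

The state does not depend on the control. Its first coordinate solves $\D Y^1_t=-Y^1_t\D t+\D W^1_t$, and its second decays deterministically. Thus all the a priori bounds hold, and $\nu^*=0$ is admissible. Yet $\EE(Y^1_t)^2\to1/2$, so $J(\nu^*)=1\ne\zeta$.

\subsection{The a priori estimates}\label{app:moments}

Take $n=m=d=1$, $y_0=0$, $\sigma=1$ and $\mu(y,u)=u^3$, which is Lipschitz in $y$ uniformly in $u$. Let $\xi:=\exp(W_1^2/4)$, so that $\EE\xi^{2/3}<\infty$ and $\EE\xi^2=\infty$. Let $\nu_t$ equal $\xi^{1/3}$ on $[1,2)$, $-\xi^{1/3}$ on $[2,3)$, and zero elsewhere.

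Then $\nu\in\mathcal H^2_1$ and $Y_t=W_t$ for $t\ge3$, so $\nu$ is admissible. But $Y_2=W_2+\xi$ is not square-integrable, so the a priori bound fails already for $q=2$. With $f(y,u)=u^2$, every admissible control still has property (i), and Assumption~\ref{ass:finite} holds.

\end{document}
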